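# How Soft Should an Active Set Be? The Exact Dimension-Free Rate of Stochastic Bilevel Optimization with Box Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In linearly constrained stochastic bilevel optimization, noise obscures which lower-level constraints are active. Phan and Wang respond by weighting each constraint with a smooth activation function. We ask which activation function is best, and what accuracy it can deliver in high dimension. For box constraints and a separable lower level, a logarithmic activation is asymptotically optimal. With $N$ stochastic gradients and normalized data, it finds a $(\delta,\epsilon)$-Goldstein stationary point in expectation, where

$$\epsilon=\frac{2\gamma+o(1)}{\ln N},\qquad \gamma=\max_{\theta>0}\frac{\theta}{\cosh\theta}=0.6627\ldots$$

The constant $\gamma$ is the Laplace limit. No algorithm does better uniformly in the dimension, even on quadratic problems with additive noise and exact Hessian-vector products. The dimension-free complexity is therefore $e^{2\gamma/\epsilon}$, up to factors polynomial in $1/\epsilon$. If the lower-level coordinates interact, or the box is replaced by copies of any other polytope, dimension-free convergence is impossible.

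## 1 Introduction

Bilevel optimization models a decision that is judged through the solution of a second optimization problem. We study

$$\min_{x\in X}F(x):=f(x,y^*(x))\quad\text{s.t.}\quad y^*(x)=\arg\min_{y\in Y}g(x,y).\tag{1}$$

Here $Y$ is a polytope, the lower-level (LL) objective $g$ is strongly convex in $y$, and only stochastic gradients of $f$ and $g$ are available.

The gradient of $F$ jumps when the LL active set changes, and a noisy solver cannot tell on which side of a jump it is. Phan and Wang [1] give each constraint a weight $\rho_i\in[0,1]$, computed from an approximate slack and multiplier by linear ramps. They state a dimension-free complexity of $\tilde O(\delta^{-1}\epsilon^{-5})$ for the resulting method.

This suggests a design question: *what shape should the activation function have, and can any other use of the samples beat the best shape?* We answer it as follows.

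- **A Logarithmic Activation.** For separable box-constrained problems, we average a two-sided penalty over weights spanning a ratio $e^L$. At every point, its gradient is within about $\gamma/L$ of the Goldstein subdifferential of $F$. No multipliers, strict complementarity or active-set identification are needed.
- **The Exact Rate.** This oracle attains accuracy $(2\gamma+o(1))/\ln N$. We prove a lower bound with the same constant for all randomized algorithms, already in dimension $O(N\ln^3N)$. In particular, the bound stated in [1] cannot hold uniformly in the dimension.
- **The Limits of Dimension-Free Convergence.** If the off-diagonal part of the LL Hessian may have norm $\chi\le1$, the optimal accuracy is $\Theta(\chi+1/\ln N)$. For Euclidean projection onto many copies of a polytope, it tends to zero exactly when the polytope is a rectangular box.

To our knowledge, these are the first matching dimension-free bounds for Goldstein stationarity with both LL noise and LL inequality constraints.

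## 2 Related Work

**Penalty Methods.** Our oracle builds on the value-function penalty of Kwon et al. [2]. Central and higher-order differences in the penalty weight are used in [3]. Without constraints, the optimal stochastic first-order complexity is $\Theta(\epsilon^{-6})$ under Lipschitz Hessians [4, 5], and $\Theta(\epsilon^{-4-2/p})$ under smoothness of order $p$ [5].

**Lower-Level Constraints.** With exact gradients, Kornowski et al. [6] obtain $\tilde O(n\delta^{-1}\epsilon^{-3})$ in upper-level dimension $n$, and $\tilde O(\delta^{-1}\epsilon^{-4})$ given exact multipliers. The dimension-free rates of Khanduri et al. [7] and Zhao et al. [8] assume that the active set is identified. Other recent guarantees concern a barrier-smoothed objective [9], or have constants that may depend on the dimension [10].

**Nonsmooth Optimization and Lower Bounds.** Our outer loop adapts the online-to-nonconvex conversion of Cutkosky et al. [11], also used in [1, 6], to a constraint set. Hiding information behind a rare event, and softly bounding the queries, follow Arjevani et al. [12]. The Gaussian conditioning for matrix-vector queries follows Simchowitz et al. [13]. The elementary inequality behind Lemma 4.1 is of a kind familiar from Kalton and Peck [14].

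## 3 Problem Formulation

The compact convex set $X\subset\mathbb R^n$ and the polytope $Y\subset\mathbb R^m$ are known. Let $X_1$ be the set of points within distance $1$ of $X$. Fix $K\ge10$, $\sigma\in(0,K]$ and $\delta\in(0,1/2]$.

Constants in $O(\cdot)$ depend only on $K$. In asymptotic statements about $N$ they may also depend on $\sigma$ and $\delta$. They never depend on $n$ or $m$.

### 3.1 Assumptions

**Assumption 3.1 (Regularity).** The sets $X$ and $Y$ have diameter at most $K$. On $X_1\times Y$:

1. $\|\nabla f\|,\|\nabla g\|\le K$, and $\nabla f$, $\nabla g$, $\nabla^2g$ are $K$-Lipschitz.
2. $\|\nabla_yf\|\le1$, $\|\nabla^2_{yx}g\|\le1$ and $\nabla^2_{yy}g\succeq I$.

Item 2 is a choice of units. If the three bounds are $L_f$, $C_{xy}$ and $\mu_g$, rescaling $y$, $g$ and $f$ makes each equal to $1$. Accuracy is then measured in units of $L_fC_{xy}/\mu_g$.

**Assumption 3.2 (Box with Interaction $\chi$).** The set $Y$ is a product of intervals, and the off-diagonal part of $\nabla^2_{yy}g$ has operator norm at most $\chi$ on $X_1\times Y$. We call the case $\chi=0$ *separable*.

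**Assumption 3.3 (Stochastic Oracle).** A call at $(x,y)$ uses a fresh sample and returns unbiased estimates of $\nabla f(x,y)$ and $\nabla g(x,y)$, each with variance at most $\sigma^2$.

Our algorithm queries only feasible points. Our lower bounds allow queries anywhere.

### 3.2 Goldstein Stationarity

Let $\partial_\delta F(x)$ be the convex hull of the Clarke subgradients of $F$ at points within distance $\delta$ of $x$. Let $\mathcal N_X$ denote the normal cone. As in [1], a point is $(\delta,\epsilon)$-stationary if

$$\operatorname{stat}(x):=\operatorname{dist}\big(0,\partial_\delta F(x)+\mathcal N_X(x)\big)\le\epsilon .$$

**Definition 3.1 (Dimension-Free Accuracy).** Set

$$\mathcal E_\chi(N):=\sup_{n,m,X,Y}\ \inf_{\text{algorithms}}\ \sup_{f,\,g,\,\text{oracle}}\ \mathbb E\operatorname{stat}(x_{\rm out}).$$

The algorithms are randomized and make at most $N$ calls. The instances satisfy Assumptions 3.1–3.3.

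## 4 Error Analysis for the Logarithmic Oracle

We define the oracle, bound its distance to the Goldstein subdifferential (Lemma 4.1 and Theorem 4.2), and then account for sampling (Lemma 4.3). Full proofs are in the Appendix.

### 4.1 Stochastic Implementation

Fix $L>0$ and $0<\alpha\le1/(2K)$. For $|s|\le\alpha$, the function $g_s:=g+sf$ is $\frac12$-strongly convex in $y$. Let $y_s(x)$ be its minimizer over $Y$, and $V_s(x)$ its minimum.

Draw $s>0$ so that $\ln s$ is uniform on $[\ln\alpha-L,\ln\alpha]$, and define

$$\bar F(x):=\mathbb E_s\frac{V_s(x)-V_{-s}(x)}{2s},\qquad G_s(x):=\frac{\nabla_xg_s(x,y_s(x))-\nabla_xg_{-s}(x,y_{-s}(x))}{2s}.$$

By Danskin's theorem, $\nabla\bar F=\mathbb E_sG_s$.

> **Algorithm 1: Logarithmic Hypergradient Oracle**
>
> 1. **Input:** $x\in X$, $\alpha$, $L$. Set $N_g=\lceil e^{2L}\alpha^{-4}\rceil$ and draw $s$ as above.
> 2. For each sign, run $N_g$ steps of projected SGD on $g_{\pm s}(x,\cdot)$ over $Y$, with step sizes $2/t$. Call the result $\tilde y_\pm$.
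> 3. Let $h_\pm$ be the average of $N_g$ fresh estimates of $\nabla_xg_{\pm s}(x,\tilde y_\pm)$.
> 4. **Output:** $\tilde G=(h_+-h_-)/(2s)$.

**The Implied Activation Function.** Take $g=\frac12\|y-u(x)\|^2$ and $f=\langle c,y\rangle$, with bounds $y_i\ge0$ and distant upper bounds. Then $u_i(x)$ is the slack minus the multiplier of constraint $i$, and

$$\nabla\bar F=\sum_i(1-\rho_i)\,c_i\nabla u_i .$$

With $z=u_i(x)/|c_i|$ and $r=\alpha e^{-L}$, direct integration gives

$$\rho_i=\frac12-\frac{\operatorname{sign}z}{2L}\Big(\ln\frac{|z|}{r}+1-\frac{|z|}{\alpha}\Big)\qquad\text{for }r\le|z|\le\alpha .$$

A ramp makes its transition at a single scale. This activation spreads the transition over all scales between $r$ and $\alpha$.

### 4.2 Bias Analysis

Moving $x$ pushes the LL solution along some vector $w$, whereas the penalty pushes it along $c=\nabla_yf$. Coordinate $i$ is therefore probed at scale $s|w_i|$ in one case and $s|c_i|$ in the other. A log-uniform $s$ makes these two scales nearly indistinguishable.

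**Lemma 4.1 (Change of Scale).** Let $\|c\|,\|w\|\le1$, and let $q_i:[0,\infty)\to[0,1]$ be measurable. Then

$$\Big|\mathbb E_s\sum_ic_iw_i\big(q_i(s|c_i|)-q_i(s|w_i|)\big)\Big|\le\frac\gamma L .$$

**Theorem 4.2 (Distance to the Goldstein Subdifferential).** Under Assumptions 3.1 and 3.2, every $x\in X$ satisfies

$$\operatorname{dist}\big(\nabla\bar F(x),\partial_\alpha F(x)\big)\le\frac\gamma L+2\chi+O(\alpha).$$

*Proof sketch.* For each unit vector $v$, Lemma 4.1 compares $\langle\nabla\bar F(x),v\rangle$ with an average of difference quotients of $F$ along $v$. Each quotient is at most the support function of $\partial_\alpha F(x)$ at $v$.

### 4.3 Variance Analysis

**Lemma 4.3 (Sampling Error).** Under Assumptions 3.1 and 3.3, Algorithm 1 makes $4N_g$ calls and satisfies $\|\mathbb E\tilde G-\nabla\bar F(x)\|=O(\alpha)$ and $\mathbb E\|\tilde G\|^2=O(1)$.

## 5 Algorithm and Convergence Analysis

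The smoothness constant of $\bar F$ can be exponential in $L$, so we use an outer loop that needs only its Lipschitz continuity. A final projection produces the normal vector required by $\operatorname{stat}$.

> **Algorithm 2: Feasible Outer Loop**
>
> 1. **Input:** $a_1\in X$, $\alpha$, $L$. Set $R=\delta/4$, $M=\lceil\alpha^{-2}\rceil$ and $T=\lceil1/(R\alpha)\rceil$.
> 2. For $k=1,\dots,T$:
>    - Set $U_k=\{u:\|u\|\le R,\ a_k+u\in X\}$, $x_0=a_k$ and $u_1=0$.
>    - For $t=1,\dots,M$: set $x_t=x_{t-1}+u_t/M$, draw $z_t$ uniformly from the segment $[x_{t-1},x_t]$, obtain $\tilde G_t$ from Algorithm 1 at $z_t$, and set $u_{t+1}=\Pi_{U_k}(u_t-R\tilde G_t/\sqrt M)$.
>    - Set $a_{k+1}=x_M$, $\bar G_k=\frac1M\sum_t\tilde G_t$ and $\beta_k=-\frac1R\min_{u\in U_k}\langle\bar G_k,u\rangle$.
> 3. **Output:** $x_{\rm out}=\Pi_X\big(a_k-R\bar G_k/(\beta_k+\alpha)\big)$ for a uniformly random $k$.

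**Theorem 5.1 (Convergence).** Let Assumptions 3.1–3.3 hold, and let $\alpha\le\min\{\delta/2,1/(2K)\}$. Algorithm 2 makes $O(\delta^{-1}\alpha^{-7}e^{2L})$ calls and satisfies

$$\mathbb E\operatorname{stat}(x_{\rm out})\le\frac\gamma L+2\chi+O(\alpha).$$

Combining this with the lower bounds of Section 6 gives the main result.

**Theorem 5.2 (Dimension-Free Complexity).** As $N\to\infty$,

$$\mathcal E_0(N)=\frac{2\gamma}{\ln N}+O\Big(\frac{\ln\ln N}{\ln^2N}\Big).$$

Equivalently, the number of calls necessary and sufficient for accuracy $\epsilon$ is $\exp\big(2\gamma/\epsilon+O(\ln\frac1\epsilon)\big)$. Moreover, $\mathcal E_\chi(N)=\Theta(\chi+1/\ln N)$ uniformly in $\chi\in[0,1]$.

## 6 Lower Bounds

For large $N$, put

$$p=\frac1{N\ln N},\qquad\eta=\frac{\sigma\sqrt p}4,\qquad\nu=\frac{\eta}{8\sqrt{\ln N}} .$$

Call a random vector *diffuse* if its coordinates split into fixed groups on which its restrictions are independent, have mean zero, and have norm at most $\nu$.

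**Lemma 6.1 (Hidden Slope).** Let $Y$ lie in the unit ball, let $I\preceq Q\preceq3I$ and $\|c\|\le1$, and define

$$S(u)=\arg\min_{y\in Y}\tfrac12y^\top Qy-\langle u,y\rangle .$$

Let $(w,b)$ be random, with $w$ diffuse, $\|w\|\le1$ and $\|b\|\le\eta$. Suppose that $\varphi(t)=\langle c,S(tw+b)\rangle$ always satisfies $\varphi'\ge\ell>0$ almost everywhere on $(-1,1)$.

Let $X$ be the unit ball of $\mathbb R^n$, with $n\ge\nu^{-2}$. Then every algorithm making $N$ calls has

$$\mathbb E\operatorname{stat}(x_{\rm out})\ge(1-2/\ln N)\,\ell$$

on some instance that satisfies Assumptions 3.1 and 3.3 and has $\nabla^2_{yy}g=Q$ on $X_1\times Y$.

**Theorem 6.2 (Separable Lower Bound).** There are $X$ and $Y$ of dimension $O(N\ln^3N)$ such that every algorithm making $N$ calls satisfies

$$\mathbb E\operatorname{stat}(x_{\rm out})\ge\frac{2\gamma}{\ln N}-O\Big(\frac{\ln\ln N}{\ln^2N}\Big)\tag{2}$$

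on some instance obeying Assumptions 3.1–3.3 with $\chi=0$.

*Proof sketch.* Give $w$ the entries $e^{-\theta}$ and $-e^{\theta}$, suitably scaled, in proportions that cancel. The negative entries reach their bounds first. This leaves a slope $1/(2\cosh\theta)$ on a range of $|t|$ of ratio $e^{2\theta}$. About $\ln N/(4\theta)$ interval widths, each used on an equal share of the coordinates, cover all $|t|$ from $N^{-1/2}$ to $1$. An offset below the noise level covers smaller $|t|$.

The oracle in Lemma 6.1 has query-dependent noise. In higher dimension, additive noise is enough.

**Theorem 6.3 (Quadratics with Additive Noise).** In sufficiently high dimension, (2) holds for box-constrained instances of the form

$$f=\langle c,y\rangle,\qquad g(x,y;\zeta)=\tfrac12\|y\|^2-\langle Ax+b_\zeta,y\rangle,$$

where only $b_\zeta$ depends on the sample. It still holds if calls may reuse samples or return exact Hessian-vector products.

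**Theorem 6.4 (Right Angles Are Necessary).**

1. For all $N$ and $\chi\in(0,1]$, we have $\mathcal E_\chi(N)\ge\chi/36$.
2. Let $P$ be a full-dimensional polytope of diameter at most $1$. In Definition 3.1, replace Assumption 3.2 by the conditions $\nabla^2_{yy}g=I$ and $Y=M^{-1/2}P^M$ for some $M\ge1$. The resulting accuracy tends to zero as $N\to\infty$ if and only if $P$ is a box in some orthonormal coordinates.

**Remark 6.1 (Relation to [1]).** The instances of Theorems 6.2 and 6.3 satisfy LICQ and have a $1$-Lipschitz solution map. They meet the other assumptions of [1] on the compact domain.

One step of [1] that fails is the uniform $O(\alpha)$ bias bound in its Lemma 4.3. Take $f=y$ and $g=\frac12(y-x)^2$ with $y\ge0$, at $x=-\alpha^3$. The primal-dual pair $(0,0)$ meets the prescribed tolerance and switches the activation off. The oracle of [1] then returns $1+\alpha$, although $F'(x)=0$.

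## 7 Conclusion and Future Work

For separable box-constrained problems, softening the active set is an asymptotically optimal response to noise, provided the softening is logarithmic. The resulting dimension-free complexity is finite but exponential in $1/\epsilon$. With interacting coordinates or oblique constraints, no dimension-free bound exists below a positive accuracy threshold.

Two limits of scope should be noted. Our hard instances have more variables than samples, so they do not exclude rates polynomial in both the dimension and $1/\epsilon$. Our upper bound treats boxes that do not move with $x$.

It remains open to compute the exact threshold for a given polytope. It is also open whether self-dual cones, such as the semidefinite cone, admit a logarithmic activation. The obstruction used in Theorem 6.4 vanishes at their apex.

## A Appendix

### Proof of Lemma 4.1

Discard the terms with $c_iw_i=0$, and put $\theta_i=\big|\ln|c_i/w_i|\big|$. The variables $\ln(s|c_i|)$ and $\ln(s|w_i|)$ are uniform on intervals of length $L$ that differ by a shift of $\theta_i$. Their total variation distance is at most $\theta_i/L$. So the expectation of the $i$th term has absolute value at most

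$$\frac{|c_iw_i|\,\theta_i}{L}=\frac{c_i^2+w_i^2}{2L}\cdot\frac{\theta_i}{\cosh\theta_i}\le\frac\gamma L\cdot\frac{c_i^2+w_i^2}2 .$$

Summing over $i$ proves the lemma. ∎

### Proof of Theorem 4.2

We use a standard consequence of monotonicity. If $\phi$ is $1$-strongly convex on $Y$, then

$$e-\nabla\phi(y)\in\mathcal N_Y(y),\quad e'-\nabla\phi(y')\in\mathcal N_Y(y')\quad\Longrightarrow\quad\|y-y'\|\le\|e-e'\|.\tag{3}$$

Fix $x\in X$ and a unit vector $v$. Write $y_s=y_s(x)$ and $\hat y_s=y^*(x+sv)$, so that $y_0=\hat y_0=y^*(x)$. Apply (3) to $\phi=g(x,\cdot)$. Item 2 of Assumption 3.1 gives

$$\|y_s-y_0\|\le|s|,\qquad\|\hat y_s-y_0\|\le|s|.\tag{4}$$

*A separable model.* At $(x,y_0)$, let $a=\nabla_yg$, $c=\nabla_yf$ and $w=(\nabla^2_{yx}g)v$. Let $D\succeq I$ be the diagonal part of $\nabla^2_{yy}g$ there. Note that $\|c\|,\|w\|\le1$. Define

$$\Psi(u)=\arg\min_{y\in Y}\ \langle a-u,y\rangle+\tfrac12(y-y_0)^\top D(y-y_0).$$

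Since $Y$ is a box, $\Psi(u)_i=\psi_i(u_i)$, where $\psi_i(z)$ is the projection of $y_{0,i}+(z-a_i)/D_{ii}$ onto the $i$th interval. Each $\psi_i$ is nondecreasing and $1$-Lipschitz. Hence

$$q_i(z):=\frac{\psi_i(z)-\psi_i(-z)}{2z}\in[0,1]\quad\text{for }z>0 .$$

Set $q_i(0)=0$. By Taylor expansion and (4),

$$\nabla_yg_s(x,y_s)=a+sc+D(y_s-y_0)+e,$$

$$\nabla_yg(x+sv,\hat y_s)=a+sw+D(\hat y_s-y_0)+\hat e,$$

where $\|e\|,\|\hat e\|\le\chi|s|+O(s^2)$. Applying (3) to the quadratic model gives

$$\|y_s-\Psi(-sc)\|,\ \ \|\hat y_s-\Psi(-sw)\|\le\chi|s|+O(s^2).\tag{5}$$

*Two difference quotients.* Let $f_v=\langle\nabla_xf(x,y_0),v\rangle$. For $s>0$, Taylor expansion and (4) give

$$\langle G_s(x),v\rangle=f_v+\frac{\langle w,y_s-y_{-s}\rangle}{2s}+O(s),$$

$$\frac{F(x+sv)-F(x-sv)}{2s}=f_v+\frac{\langle c,\hat y_s-\hat y_{-s}\rangle}{2s}+O(s).$$

By (5), these two quantities are within $\chi+O(s)$ of

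$$f_v-\sum_ic_iw_i\,q_i(s|c_i|)\qquad\text{and}\qquad f_v-\sum_ic_iw_i\,q_i(s|w_i|),$$

respectively. By Lebourg's mean value theorem, the difference quotient of $F$ equals $\langle\xi,v\rangle$ for some $\xi\in\partial_\alpha F(x)$. Averaging over $s$ and applying Lemma 4.1 yields

$$\langle\nabla\bar F(x),v\rangle\le\sup_{\xi\in\partial_\alpha F(x)}\langle\xi,v\rangle+\frac\gamma L+2\chi+O(\alpha).$$

This holds for every unit vector $v$, and $\partial_\alpha F(x)$ is convex. The distance bound follows by separation. ∎

### Proof of Lemma 4.3

We use [15, Lemma 1]. For a $\mu$-strongly convex objective whose stochastic gradients have second moment at most $B^2$, the $t$th iterate of projected SGD with steps $1/(\mu t)$ has mean squared distance at most $4B^2/(\mu^2t)$ from the minimizer.

It follows that $\mathbb E[\|\tilde y_\pm-y_{\pm s}\|^2\mid s]=O(1/N_g)$. The map $\nabla_xg_{\pm s}$ is $O(1)$-Lipschitz, and averaging adds variance $O(1/N_g)$. Since $s\ge\alpha e^{-L}$,

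$$\mathbb E\big[\|\tilde G-G_s(x)\|^2\mid s\big]=O\Big(\frac1{N_gs^2}\Big)=O(\alpha^2).$$

Also $\|G_s(x)\|\le K+1$ by (4). Both claims follow. ∎

### Proof of Theorem 5.1

The number of calls is $4TMN_g=O(\delta^{-1}\alpha^{-7}e^{2L})$. In epoch $k$, the vectors $x_t-a_k$ and $z_t-a_k$ are convex combinations of $0,u_1,\dots,u_t$. They lie in $U_k$, so all points are feasible.

*Descent.* The regret bound of online gradient descent gives, for every $u\in U_k$,

$$\frac1M\sum_t\langle\tilde G_t,u_t-u\rangle\le\frac{R}{2\sqrt M}\Big(1+\frac1M\sum_t\|\tilde G_t\|^2\Big).$$

Since $z_t$ is uniform on its segment, this bound and Lemma 4.3 imply

$$\mathbb E[\bar F(a_{k+1})-\bar F(a_k)]=\frac1M\sum_t\mathbb E\langle\nabla\bar F(z_t),u_t\rangle\le-R\,\mathbb E\beta_k+O(R\alpha).$$

The function $\bar F$ varies by at most $K(K+1)$ on $X$. Summing over the epochs gives $\mathbb E\beta_k=O(\alpha)$ for uniformly random $k$.

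*The normal cone.* Let $\lambda=(\beta_k+\alpha)/R$ and $u=x_{\rm out}-a_k$. The final projection gives $-\bar G_k-\lambda u\in\mathcal N_X(x_{\rm out})$. Testing this against $a_k\in X$ shows that $-\langle\bar G_k,u\rangle\ge\lambda\|u\|^2$.

If $\|u\|>R$, then $Ru/\|u\|\in U_k$. This would give $\beta_k\ge\lambda\|u\|>\beta_k+\alpha$, a contradiction. Hence $\|u\|\le R$, and

$$\operatorname{dist}\big(0,\bar G_k+\mathcal N_X(x_{\rm out})\big)\le\beta_k+\alpha .$$

*The subdifferential.* Every $z_t$ of epoch $k$ is within $2R=\delta/2$ of $x_{\rm out}$, so $\partial_\alpha F(z_t)\subset\partial_\delta F(x_{\rm out})$. By Theorem 4.2 and convexity, the average $\frac1M\sum_t\nabla\bar F(z_t)$ is within $\gamma/L+2\chi+O(\alpha)$ of $\partial_\delta F(x_{\rm out})$.

By Lemma 4.3 and the orthogonality of martingale differences, the expected distance from this average to $\bar G_k$ is $O(\alpha+M^{-1/2})=O(\alpha)$. Adding the bounds completes the proof. ∎

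### Proof of Lemma 6.1

*The instance.* Choose a smooth $\vartheta:[0,\infty)\to[0,2]$ with $\vartheta(r)=r$ on $[0,1]$ and $0\le\vartheta'\le1$. On any Euclidean space, let $\pi_a(u)=a\,\vartheta(\|u\|/a)\,u/\|u\|$, with $\pi_a(0)=0$. This map is smooth, $1$-Lipschitz, bounded by $2a$, and equal to the identity on the ball of radius $a$.

Draw $v$ uniformly from $\{\pm n^{-1/2}\}^n$, independently of $(w,b)$. Write $t=\langle v,\pi_2(x)\rangle$ and $z=\langle w,\pi_2(y)\rangle$, and set

$$f=\langle c,y\rangle,\qquad g=\tfrac12y^\top Qy-\langle b,y\rangle-tz .$$

On $X_1\times Y$ both maps $\pi_2$ are the identity. So Assumption 3.1 holds, and $F(x)=\varphi(\langle v,x\rangle)$ on $X_1$.

The oracle returns $\nabla f$ exactly, together with the gradient of

$$g+(1-\zeta/p)\,E,\qquad E=\langle b,y\rangle+\pi_\eta(t)\pi_\eta(z),\qquad\zeta\sim\text{Bernoulli}(p).$$

This is unbiased. Since $\|\nabla E\|\le\eta+2\sqrt2\,\eta\le4\eta$, its variance is at most $16\eta^2/p=\sigma^2$. When $\zeta=0$ and $|t|,|z|<\eta$, the LL answer is $(0,Qy)$.

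*Coupling.* Consider the run of the algorithm in which every LL answer is $(0,Qy)$. Its queries and output are independent of $(v,w,b)$.

At each of its queries, $z$ is a sum of independent centered terms, one for each group. The squares of their bounds sum to at most $\nu^2\|\pi_2(y)\|^2\le16\nu^2$. Hoeffding's inequality gives

$$\mathbb P(|z|\ge\eta)\le2e^{-\eta^2/(32\nu^2)}=2/N^2 .$$

The same bound holds for $t$ and for $\langle v,x_{\rm out}\rangle$. All $N$ variables $\zeta$ vanish with probability at least $1-1/\ln N$. So with probability at least $1-1/\ln N-6/N$, the true run coincides with this one and $|\langle v,x_{\rm out}\rangle|<\eta$.

*The output is not stationary.* On that event, $\partial_\delta F(x_{\rm out})\subset\{\lambda v:\lambda\ge\ell\}$, because $\eta+\delta<1$. The cone $\mathcal N_X(x_{\rm out})$ is $\{0\}$ unless $\|x_{\rm out}\|=1$, in which case it is the ray through $x_{\rm out}$. Therefore $\operatorname{stat}(x_{\rm out})\ge\ell\sqrt{1-\eta^2}$.

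For large $N$, the claimed bound thus holds on average over the instances, and hence for one of them. ∎

### Proof of Theorem 6.2

*One scale.* Let $\theta^*\approx1.1997$ maximize $\theta/\cosh\theta$. Put $d_-=\lceil\ln N\rceil$, $d_+=\lceil e^{2\theta^*}d_-\rceil$ and $d=d_++d_-$. Define $\theta$ by $e^{2\theta}=d_+/d_-$. Then $\theta>1$ and $\theta=\theta^*+O(1/\ln N)$.

Let $\omega\in\mathbb R^d$ have $d_+$ entries equal to $e^{-\theta}$ and $d_-$ entries equal to $-e^\theta$. Its entries sum to zero, and $\|\omega\|^2=d$. Define

$$h_\beta(t)=\frac1d\sum_{i=1}^d\Pi_{[-\beta,\beta]}(\omega_it).$$

For $|t|<\beta e^{-\theta}$ no entry is clipped, and for $|t|>\beta e^\theta$ all entries are. In both cases $h_\beta'(t)=0$. In between, exactly the negative entries are clipped, so

$$h_\beta'(t)=\frac{d_+e^{-\theta}}d=\frac1{2\cosh\theta}\qquad\text{for }\beta e^{-\theta}<|t|<\beta e^\theta.\tag{6}$$

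*All scales.* Let $k=\lceil\ln(4/\eta)/(2\theta)\rceil$. Set $\beta_j=e^{\theta-2\theta j}$ for $1\le j\le k$, and $\beta_0=2e^{-2\theta k}\le\eta/2$.

For each level $j=0,\dots,k$, take $M$ groups of $d$ coordinates, so that $m=(k+1)Md$. Constrain each coordinate of level $j$ by $|y_i|\le\beta_j/\sqrt m$. Then $Y$ lies in the unit ball.

Let $Q=I$ and $c=\mathbf 1/\sqrt m$. On each group, let $w$ be an independent uniform permutation of $\omega/\sqrt m$. Let $b=\beta_0w$ on level $0$, and $b=0$ elsewhere.

Then $\|w\|=1$ and $\|b\|\le\eta/2$. The vector $w$ is diffuse once $m\ge d/\nu^2$, which can be arranged with $m=O(N\ln^3N)$. For every choice of the permutations,

$$\varphi(t)=\frac1{k+1}\Big(h_{\beta_0}(t+\beta_0)+\sum_{j=1}^kh_{\beta_j}(t)\Big).$$

Every summand is nondecreasing. For $j\ge1$, the range in (6) is $e^{-2\theta j}<|t|<e^{-2\theta(j-1)}$. These ranges cover $\beta_0/2<|t|<1$, apart from finitely many points.

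If $|t|\le\beta_0/2$, then $t+\beta_0\in[\beta_0/2,3\beta_0/2]$. This lies in the range (6) for $\beta_0$, because $e^\theta>2$. Hence, almost everywhere on $(-1,1)$,

$$\varphi'\ge\ell:=\frac1{2(k+1)\cosh\theta}=\frac{\theta/\cosh\theta}{\ln(1/\eta)+O(1)}=\frac{2\gamma}{\ln N}+O\Big(\frac{\ln\ln N}{\ln^2N}\Big).$$

Lemma 6.1 with $n=\lceil\nu^{-2}\rceil$ gives (2). ∎

### Proof of Theorem 6.3

Fix $N$ and keep the notation of the previous proof. We will let $n=m\to\infty$.

*A stable instance.* Let $B$ be the finite set of $t$ at which some coordinate of $tw+b$ equals an endpoint of its interval. It does not depend on $M$ or on the permutations, and $0\notin B$. So for any $H$ there are $a_1,\dots,a_H\in[1,2]$ and $\kappa>0$ such that the sets $a_iB$ are at mutual distance greater than $2\kappa$.

Split the groups of each level into $H$ equal classes, and multiply every $\beta_j$ by $a_i$ in class $i$. This replaces $\varphi(t)$ by the average of the functions $a_i\varphi(t/a_i)$. So we still have $\varphi'\ge\ell$ on $(-1,1)$ and $\|b\|\le\eta$, and $Y$ still lies in the unit ball.

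Let $W$ be an independent $m\times m$ standard Gaussian matrix. With $v$ and $\zeta$ as in the proof of Lemma 6.1, set

$$A=(1-3\tau)\,wv^\top+\tau W/\sqrt m,\qquad b_\zeta=(\zeta/p)\,b,$$

where $\tau>0$ is small. The noise variance is at most $\eta^2/p\le\sigma^2$. The event $\|W\|\le3\sqrt m$ has probability tending to $1$. On it $\|A\|\le1$ and all the assumptions hold.

On this event, take $\|x\|\le2$ with $|\langle v,x\rangle|<1$. Then $Ax+b=tw+b+e$, where $t=(1-3\tau)\langle v,x\rangle$ and $\|e\|\le6\tau$. Outside at most one class, every coordinate of $tw+b$ is at distance at least $\kappa e^{-\theta}/\sqrt m$ from its endpoints. So all but a fraction

$$\varrho=1/H+(6\tau e^\theta/\kappa)^2$$

of the coordinates stay strictly on the same side of both endpoints when $e$ is added.

By the Clarke sum rule, each element of $\partial F(x)$ has the form $A^\top(q_ic_i)_{i\le m}$, where $q_i\in[0,1]$ is a subgradient of the $i$th clipping function. Since $|c_iw_i|\le e^\theta/m$, comparison with the right derivative of $\varphi$ at $t$ gives

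$$\sum_iq_ic_iw_i\ge\ell-e^\theta\varrho .$$

The Gaussian part of $A$ contributes a vector of norm at most $3\tau$. Choose $H$ large and then $\tau$ small, both independent of $m$. Then all these subgradients are within $\ell/(2\ln N)$ of the ray $\{\lambda v:\lambda\ge\ell\}$.

*The direction stays hidden.* Fix the algorithm's random seed, and consider the run in which every $\zeta$ is zero. Each call, of any permitted kind, can be answered with one product by $A$ and one by $A^\top$. We may assume that the right query vectors are orthonormal, and likewise the left ones.

For a right query $x$, the new information is $\Pi Ax$, where $\Pi$ projects onto the orthogonal complement of the earlier left queries. By rotation invariance and induction, the block of $W$ orthogonal to all earlier queries is still standard Gaussian given $(v,w)$ and the past. So the conditional law of $\Pi Ax$ is Gaussian, with

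$$\text{mean }(1-3\tau)\langle v,x\rangle\,\Pi w\qquad\text{and covariance }\tau^2\Pi/m .$$

Left queries are symmetric.

Let $\mathbb P_0$ be the law under which $A=\tau W/\sqrt m$, independent of $(v,w)$. Let $Z_i=d\mathbb P/d\mathbb P_0$ be the likelihood ratio of $(v,w)$ and the first $i$ answers. We show by induction on $i\le2N$ that $Z_i$ is bounded in $\mathbb P$-probability as $m\to\infty$. The base case is $Z_0=1$.

Let $x$ be any vector of norm at most $1$ determined by the first $i$ answers. Chebyshev's inequality under $\mathbb P_0$ gives, for every $r>0$,

$$\mathbb P\big(\sqrt m\,|\langle v,x\rangle|>r\big)\le\mathbb P(Z_i>r)+r\,\mathbb P_0\big(\sqrt m\,|\langle v,x\rangle|>r\big)\le\mathbb P(Z_i>r)+\frac1r.\tag{7}$$

The same bound holds for $w$, with $d/r$ as the last term.

By the induction hypothesis and (7), the norm $\mu$ of the next mean, measured in units of $\tau/\sqrt m$, is bounded in probability. Under $\mathbb P$, the increment $\ln(Z_{i+1}/Z_i)$ is conditionally Gaussian with mean $\mu^2/2$ and variance $\mu^2$. This completes the induction.

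Applying (7) to the output shows that $\langle v,x_{\rm out}\rangle\to0$ in probability. Every $\zeta$ is zero with probability at least $1-1/\ln N$, independently of the instance. The last step of the proof of Lemma 6.1 now gives an instance with $\|W\|\le3\sqrt m$ and

$$\mathbb E\operatorname{stat}(x_{\rm out})\ge\Big(1-\frac1{\ln N}\Big)\Big(1-\frac1{2\ln N}\Big)\ell-o(1)\qquad(m\to\infty).$$

This implies (2). ∎

### Proof of Theorem 6.4

*A common construction.* Let $P$ lie in the unit ball, let $I\preceq Q_0\preceq3I$, and put

$$S_0(u)=\arg\min_{y\in P}\tfrac12y^\top Q_0y-\langle u,y\rangle .$$

Suppose there are a unit vector $c_0$, a number $\lambda>0$, and vectors $u_1,u_2,u_3$ of norm at most $1$ with sum zero, such that

$$\sum_{i=1}^3\langle c_0,S_0(tu_i)-S_0(-tu_i)\rangle=\lambda t\qquad\text{for }|t|\le1.\tag{8}$$

Take $Y=(6M)^{-1/2}P^{6M}$, and let $Q$ be block diagonal with blocks $Q_0$. Arrange the blocks in $2M$ triples. On each triple, let $c=(c_0,c_0,c_0)/\sqrt{6M}$, and let $w$ be an independent uniform permutation of $(u_1,u_2,u_3)/\sqrt{6M}$. Then negate both $c$ and $w$ on $M$ fixed triples. Set $b=0$.

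By (8), $\varphi(t)=\lambda t/6$. The vector $w$ is diffuse for large $M$. Lemma 6.1 therefore gives the lower bound $(1-2/\ln N)\lambda/6$ for all large $N$. The optimal accuracy is nonincreasing in $N$, so it is at least $\lambda/6$ for every $N$.

*Part 1.* Take

$$P=[0,\tfrac12]^2,\qquad Q_0=\begin{pmatrix}2&\chi\\\chi&2\end{pmatrix},\qquad c_0=\frac{\mathbf 1}{\sqrt2},\qquad(u_1,u_2,u_3)=\frac{(e_1,e_2,-\mathbf 1)}{\sqrt2}.$$

For $0\le t\le1$, the optimality conditions give $S_0(tu_i)=tu_i/2$ for $i=1,2$, and $S_0(-tu_3)=-tu_3/(2+\chi)$. The other three values in (8) are zero. Both sides of (8) are odd in $t$, so (8) holds with

$$\lambda=\frac12-\frac1{2+\chi}\ge\frac\chi6 .$$

*Part 2.* If $P$ is a box, rotate coordinates and apply Theorem 5.1. For the converse, we first show that $P$ is a box whenever all adjacent facets are orthogonal.

Let $n_1,n_2,\dots$ be the outward unit normals. Within its hyperplane, facet $i$ is cut out by the inequalities of its adjacent facets, whose normals are orthogonal to $n_i$. So orthogonal projection onto that hyperplane maps $P$ into $P$. Projecting a relative interior point of facet $j$ shows that $\langle n_i,n_j\rangle\le0$ for all $j\ne i$.

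If $n_i\ne-n_j$, the inverse of their Gram matrix is therefore entrywise nonnegative. So from an interior point of $P$, a nonnegative combination of $n_i$ and $n_j$ reaches both hyperplanes while all other inequalities stay strict. The two facets are then adjacent, and hence orthogonal. Thus any two normals are orthogonal or opposite, and $P$ is a box.

Now suppose $P$ is not a box. Then two adjacent facets are not orthogonal. Translate $P$ so that the origin is in the relative interior of their intersection. Near the origin, $P$ agrees with the orthogonal product of a subspace and a planar cone $C$ whose angle is not $\pi/2$.

We claim that the map $\Omega_C(u)=\Pi_C(u)-\Pi_C(-u)$ on the plane is not linear. Moreau's decomposition gives $\Omega_C+\Omega_{C^\circ}=2\,\mathrm{Id}$, where $C^\circ$ is the polar cone. So we may assume that the angle of $C$ is less than $\pi/2$, in which case $C\subsetneq-C^\circ$.

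On $C$ we have $\Omega_C(u)=u$, so linearity would force $\Omega_C=\mathrm{Id}$. But $\Omega_C(u)=\Pi_C(u)\ne u$ for $u\in(-C^\circ)\setminus C$. This proves the claim.

The map $\Omega_C$ is odd and homogeneous, so it is not additive. Hence there are $u_1,u_2,u_3$ with sum zero and $\sum_i\Omega_C(u_i)\ne0$. Scale them down until $\Pi_P(tu_i)=\Pi_C(tu_i)$ for $|t|\le1$ and their norms are at most $1$. Then (8) holds with $Q_0=I$ and with $c_0$ pointing along $\sum_i\Omega_C(u_i)$. ∎

### Proof of Theorem 5.2

In Theorem 5.1, take $\alpha=(\ln N)^{-2}$ and $L=\frac12\ln N-8\ln\ln N$. The number of calls is $O(N/\ln^2N)$, which is at most $N$ for large $N$. Therefore

$$\mathcal E_\chi(N)\le\frac{2\gamma}{\ln N}+2\chi+O\Big(\frac{\ln\ln N}{\ln^2N}\Big).$$

Theorem 6.2 gives the matching lower bound for $\chi=0$. For $\chi\in(0,1]$, inclusion of the problem classes and Theorem 6.4 give $\mathcal E_\chi(N)\ge\max\{\mathcal E_0(N),\chi/36\}$. ∎
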